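# The Integrality Gap of Continuous-Time Service Network Design on Every Tree Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** The leading exact methods for the *continuous-time service network design problem* are built on the time-indexed formulation. For every tree network, we determine the worst-case integrality gap of this formulation, with the usual linking inequalities, up to an absolute constant factor. The gap is $\Theta(\log(b+2))$, where $b$ is the Strahler number of the tree, which measures how deeply its branchings are nested. Origins, destinations, time windows and capacities are arbitrary; waiting is free and transit times are common to all commodities. The gap is therefore bounded by a constant on lines of any length, and its worst case over trees with $n$ terminals is $\Theta(\log\log n)$. A deterministic polynomial-time algorithm attains the upper bound. On trees, it also approximates within $O(\log(b+2))$ the smallest arc-based discretization that eliminates given too-long paths by the criterion of Helber, Bachtler and Wüllner. With commodity-specific processing times, the gap can be polynomially large even on a line.

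**Keywords:** service network design, integrality gap, approximation algorithms, dynamic discretization discovery

## 1 Introduction

A consolidation carrier saves money by letting shipments wait at terminals until they can share a vehicle. Coordinating these waits subject to deadlines is the core of the continuous-time service network design problem. Its standard model has variables for every arc and dispatch time. Dynamic discretization discovery (Boland et al. 2017) solves a sequence of aggregated versions of this model.

Recent work suggests that the topology of the network matters greatly. Helber (2026) introduces a separate discretization for each arc and finds very different solver behavior on stars, wheels and grids. His industrial instances come from a railway whose regional networks are mostly trees. He also asks how to find a smallest discretization that excludes all conflicts observed so far.

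We study how topology governs the strength of the underlying model. Refining a discretization can raise its linear programming bound at most to that of the full time-indexed formulation, so the gap of that formulation is left to branching and cutting. Trees isolate the part of the gap that is caused by timing, because they leave no routing decisions. Our contributions are as follows.

- We show that the worst-case gap on **every** tree is $\Theta(\log(b+2))$, where $b$ is its Strahler number (Theorem 1). Thus a family of trees has bounded gap exactly if its Strahler numbers are bounded. The bound does not depend on the number of commodities, the lengths of their paths or the horizon.
- We attain the upper bound in polynomial time. This gives a constant-factor approximation on lines and an $O(\log\log n)$-approximation on all trees. With designated paths, the gap is also bounded on rings and wheels (Corollary 1).
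- We obtain the same approximation guarantee for the optimal refinement problem on trees (Theorem 2).
- We show that common transit times are essential. With commodity-specific processing times, as in Helber's case study, a line with $m$ arcs can have gap $\Omega(\sqrt m)$ (Proposition 4).

Section 2 reviews related work, and Section 3 states the problem and the main theorem. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 treats refinement, and Section 7 concludes.

## 2 Related Work

The framework of Boland et al. (2017) was developed further by Marshall et al. (2021), Van Dyk and Koenemann (2024), Shu et al. (2025) and Helber (2026). These works give exact algorithms and evaluate them computationally. Wüllner and Helber (2026) prove that optimal refinement is NP-hard, and Helber et al. (2026) solve it with exact methods.

Approximation guarantees are known for trees with a single destination and no capacities. The star case contains joint replenishment with deadlines, which is APX-hard (Nonner and Souza 2009) and admits a 1.574-approximation (Bienkowski et al. 2015). Becchetti et al. (2009) give a 2-approximation for arbitrary trees with one sink. Bosman and Olver (2020) obtain doubly logarithmic guarantees for inventory problems in which each demand is served by a single order. Luo (2022) studies a related platooning problem on trees. In our setting no terminal is common to all paths, and a shipment may wait at many terminals. We are not aware of an earlier constant guarantee for lines, or of an unbounded gap for trees.

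Several of our tools have precedents. Splitting a fractional solution at quantiles is standard; see Nagarajan and Shi (2016). The line case resembles the generalized minimum Manhattan network problem, for which divide and conquer gives a logarithmic guarantee (Das et al. 2018). Enlarging segments over dyadic blocks and paying for horizontal cuts are ideas from rectangle stabbing (Chan et al. 2018; Eisenbrand et al. 2021). The deletion rules in Section 4.3 are inspired by the quantile summaries of Greenwald and Khanna (2001) and use the binary counter of Bentley and Saxe (1980).

## 3 Problem Description

A *tree network* $\mathcal G=(\mathcal V,\mathcal A)$ arises from an undirected tree with at least one edge by replacing each edge with two opposite arcs. Arc $a$ has a positive integer transit time $\tau_a$, a vehicle capacity $u_a>0$ and a cost $f_a\ge0$ per vehicle.

Commodity $k\in\mathcal K$ has a quantity $q^k>0$, an origin $o^k$, a destination $d^k$, an integer release time $r^k$, an integer deadline $\ell^k$ and flow costs $c^k_a\ge0$. Waiting is free, so the commodity follows the unique simple path $p^k=(a_1,\dots,a_m)$. Its dispatch times are *consistent* if

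$$t_{a_1}\ge r^k,\qquad t_{a_{i+1}}\ge t_{a_i}+\tau_{a_i}\quad(i<m),\qquad t_{a_m}+\tau_{a_m}\le \ell^k .$$

We assume that such times exist. Dispatching a total quantity $q$ on arc $a$ at one time costs $f_a\lceil q/u_a\rceil$. The goal is to minimize the sum of these costs and the flow costs. We denote the optimum by OPT. All times are integers.

### 3.1 The Time-Indexed Linear Program

Let $x^k_a(t)$ be the fraction of commodity $k$ dispatched on $a\in p^k$ at time $t$, and let $y_a(t)$ count vehicles. After eliminating the holding variables, the linear relaxation of the time-expanded model reads

$$
\begin{aligned}
\min\ & \sum_k\sum_{a\in p^k}c^k_a+\sum_a f_a\sum_t y_a(t)\\
\text{s.t. }& \sum_t x^k_a(t)=1 && \text{for } a\in p^k,\\
& \sum_{s\le t+\tau_a}x^k_{a'}(s)\le\sum_{s\le t}x^k_a(s) && \text{for consecutive } a,a'\in p^k,\\
& \sum_k q^kx^k_a(t)\le u_ay_a(t),\qquad 0\le x^k_a(t)\le y_a(t).
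\end{aligned}\tag{1}
$$

Here $x^k_a(t)=0$ if $a$ is the first arc of $p^k$ and $t<r^k$, or if $a$ is the last arc and $t+\tau_a>\ell^k$. We denote the optimal value by LP.

Each $x^k_a$ is a probability distribution. For $\theta\in(0,1]$, define its quantile

$$Q^k_a(\theta)=\min\Big\{t:\sum_{s\le t}x^k_a(s)\ge\theta\Big\}.$$

The constraints imply that $(Q^k_a(\theta))_{a\in p^k}$ is consistent for each $\theta$. If $\theta$ is uniform, then $Q^k_a(\theta)$ has distribution $x^k_a$.

**Lemma 1.** *On a tree network, program (1) can be solved in polynomial time.*

*Proof.* For $a=(u,v)$, let $C_a$ consist of the values $r^k+\tau(o^k,u)$ for all commodities whose origin lies on $u$'s side of the edge. Here $\tau(o^k,u)$ is the transit time of the simple path. Then $|C_a|\le|\mathcal K|$, and $C_a+\tau_a\subseteq C_{a'}$ for consecutive arcs $a,a'$ of a simple path. Also, $r^k\in C_a$ for the first arc $a$ of $p^k$.

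Rounding all dispatch times down to the sets $C_a$ therefore preserves consistency. Apply this to every quantile schedule and move the $y$-values along. All constraints remain satisfied and the cost does not increase. Hence the times in $C_a$ suffice. □

### 3.2 Main Result

**Definition 1 (Strahler number).** *Root the tree at any node. A leaf has $b(v)=0$. For any other node, $b(v)$ is the largest value among its children, increased by one if at least two children attain it. The Strahler number $b$ is the value at the root.*

By induction, $b$ is the greatest height of a complete binary tree that occurs as a subdivision directed away from the root. Thus $b\le\log_2|\mathcal V|$. Lines, stars and lines with attached unbranched spurs have $b\le1$ for a suitable root. See Esparza et al. (2014) for background.

Let $\Gamma(\mathcal G)$ be the supremum of OPT/LP over all choices of commodities, costs and capacities with LP $>0$.

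**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every tree network with any transit times and any root,*

$$c\log(b+2)\le\Gamma(\mathcal G)\le C\log(b+2).$$

*A solution of cost at most $C\log(b+2)\cdot\mathrm{LP}$ can be computed in deterministic polynomial time.*

We have not tried to optimize the constants.

## 4 Rounding the Linear Program

Rounding each arc separately can delay a commodity at every transfer, and these delays add up. We prevent this with two constructions, one for travel along a line and one for travel across branchings. Neither this section nor Lemma 1 uses the sign of the transit times, which will matter in Section 6.

### 4.1 Streams and Timetables

On an arc $(u,v)$ pointing away from the root, define *local time* by subtracting the transit time from the root to $u$. On an arc $(u,v)$ pointing toward the root, add the transit time from $u$ to the root. Along a path that only descends or only ascends, all transfers are then feasible exactly if the local dispatch times are nondecreasing.

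Suppose each arc has a finitely supported measure $\mu_a$ on local times, with total mass $|\mu_a|$.

**Definition 2 (Stream).** *A stream on a descending or ascending path $(a_1,\dots,a_m)$ is a sequence of probability measures $\nu_{a_i}\le\mu_{a_i}$ such that, for every $t$, the mass $\nu_{a_i}(-\infty,t)$ is nonincreasing in $i$. Its window is $[\min\operatorname{supp}\nu_{a_1},\ \max\operatorname{supp}\nu_{a_m}]$.*

All measures of a stream are supported in its window. No stream uses an arc with $|\mu_a|<1$.

**Definition 3 (Timetable).** *A timetable consists of a finite set $T_a$ of times for each arc. It carries a stream if there are times $t_1\le\dots\le t_m$ in the stream's window with $t_i\in T_{a_i}$.*

The running times in the next two propositions are polynomial in the input length and $\sum_a|\mu_a|$.

### 4.2 Timetables on a Line

**Proposition 1.** *On a directed path, one can compute a timetable that carries the streams on all subpaths and satisfies*

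$$\sum_a f_a|T_a|\le560\sum_af_a|\mu_a|.$$

The idea is to run a service at a fixed local time wherever there is enough mass on both sides of that time to pay for it. In a region where this is impossible, all streams must move past one common time. These common times form a chain, and a constant number of services per region suffices to follow it.

*Proof.* Deleting the arcs with $|\mu_a|<1$ splits the path into parts that can be treated separately. So assume $|\mu_a|\ge1$ throughout. We first consider unit costs and a number of arcs that is a power of two. In this case we call the arcs *slots*.

*Cuts.* Repeatedly halving the path gives a binary tree of *blocks*. For a block $B$, let $B^+$ be $B$ extended by $2|B|$ slots on each side, truncated at the ends of the path.

We process the blocks from the top down. Each block inherits a set of times, called *cuts*, from its parent. The root block starts with none. The *cells* of a block are the open intervals into which its cuts divide the real line. The *pivot* of a cell $(\alpha,\beta)$ in $B$ is the smallest integer $t\in(\alpha,\beta)$, if there is one, with

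$$\mu_a(\alpha,t]\ge\tfrac12\quad\text{for all }a\in B.$$

While some pivot also satisfies $\mu_a[t,\beta)\ge\frac12$ for all $a\in B$, we make it a cut *created at* $B$ and update the cells. From now on, the cells of $B$ are those present when this loop ends.

Let $n_a$ be the number of cuts of the one-slot block $\{a\}$. The closure of each of its cells has $\mu_a$-mass at least $\frac12$, and every time lies in at most two closures. Therefore

$$n_a+1\le4|\mu_a|. \tag{2}$$

*Strips.* A *strip* is a pair $(J,B)$ such that $J$ is a cell of $B$ but not of its parent. All cells of the root block also form strips. Given a strip, let $U_1,\dots,U_w$ be the inclusion-minimal blocks within $B$ that have $J$ as a cell. They are disjoint, and we number them from left to right. Let $z_s$ be the pivot of $J$ in $U_s$, if it exists.

*The timetable.* We open two kinds of times.

1. A cut created at $B$ is opened on all slots of $B^+$.
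2. For each strip $(J,B)$, the time $z_s$ is opened from the first slot of $U_{s-1}$ to the last slot of $U_{s+1}$. For $s=1$ we start at the left end of $B^+$, and for $s=w$ we stop at its right end.

*Cost.* A cut created at $B$ costs at most $5|B|$. A strip opens at most three times on any slot and so costs at most $15|B|$.

Exactly $n_a$ cuts are created at blocks containing slot $a$. Each cut replaces one cell by two, so at most $2n_a+1$ strips have a block containing $a$. By (2), the total cost is at most

$$\sum_a\big(5n_a+15(2n_a+1)\big)\le140\sum_a|\mu_a|.$$

*Feasibility.* Consider a stream on a subpath $P$ with window $[r,\ell]$. Let $B_0$ be a largest block contained in $P$. Then $P\subseteq B_0^+$, because among three consecutive blocks of equal size, two form a larger block.

If a cut of $B_0$ lies in $[r,\ell]$, it is open on all of $P$ and we are done. Otherwise, $[r,\ell]$ lies in a cell $J=(\alpha,\beta)$ of $B_0$. Let $(J,B)$ be the strip with $B\supseteq B_0$. At least one of its minimal blocks lies in $B_0$. Let $U_i,\dots,U_j$ be those contained in $P$.

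Fix $s$ with $i\le s\le j$. Since $\mu_a(\alpha,\ell]\ge1$ for all $a\in U_s$, the pivot $z_s$ exists and $z_s\le\ell$. By its minimality, some $a\in U_s$ has $\mu_a(\alpha,z_s)<\frac12$. Since $z_s$ did not become a cut, some $a'\in U_s$ has $\mu_{a'}[z_s,\beta)<\frac12$. The stream is supported in $J$, so

$$\nu_a[z_s,\infty)>\tfrac12\qquad\text{and}\qquad\nu_{a'}[z_s,\infty)<\tfrac12. \tag{3}$$

The second inequality shows $z_s>r$. The first persists on all later slots of $P$. For $s<j$, comparing it with the second inequality for $s+1$ gives $z_s<z_{s+1}$.

Thus $r<z_i<\dots<z_j\le\ell$. The time $z_i$ is open from the start of $P$, because either $U_{i-1}$ starts before $P$ or $i=1$. Likewise, $z_j$ is open until the end of $P$. We carry the stream by starting at $z_i$ and, for each $s<j$, changing from $z_s$ to $z_{s+1}$ after $U_s$.

*General costs.* If all costs vanish, we may replace them by unit costs. Otherwise let $\varphi=\sum_af_a|\mu_a|\big/\sum_a|\mu_a|$. Replace arc $a$ by $f'_a=\lfloor f_a/\varphi\rfloor+1$ slots with measure $\mu_a$. This creates at most $2\sum_a|\mu_a|$ slots, and

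$$f_a\le\varphi f_a',\qquad \varphi\sum_af'_a|\mu_a|\le2\sum_af_a|\mu_a|.$$

Append slots of mass one to reach a power of two, which at most doubles the total mass. Apply the construction, and let $T_a$ be the smallest of the sets opened on the slots of $a$. A stream extends to the slots by repeating its measures, and a nondecreasing sequence stays nondecreasing when we keep one slot per arc. The resulting factor is $2\cdot2\cdot140=560$. □

### 4.3 Timetables Across Branchings

At each non-leaf node, choose a child with the largest value of $b(\cdot)$ and call the edge to it *heavy*. All other edges are *light*. The value $b(\cdot)$ never increases on the way down and strictly decreases along light edges. So a descending path has at most $b$ light arcs.

**Proposition 2.** *Let $b\ge1$ and $\Lambda=\lfloor\log_2b\rfloor+1$. One can compute a timetable on the descending arcs that carries every stream whose first arc is light and satisfies $|T_a|\le7(2\Lambda+1)|\mu_a|$ for all $a$.*

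We pass a set of times down the tree. Each time has a *level*, which bounds the delay of the streams that use it. A stream may be delayed further in exchange for a higher level.

*Proof.* Let $\delta=1/(2\Lambda+1)$. Each descending arc $a$ starts with a copy of the set and the levels of the preceding arc. Arcs leaving the root start with the empty set. We then perform two steps.

*Insertion, on light arcs only.* Suppose $a$ is the $d$-th light arc on its path from the root, and let $2^v$ be the largest power of two dividing $d$. Raise every level below $v$ to $v$. For each integer $1\le s\le|\mu_a|/\delta$, insert the smallest $t$ with $\mu_a(-\infty,t]\ge s\delta$ at level $v$, unless it is already present. Afterwards, every interval that contains no time of the set has mass less than $\delta$.

*Deletion, on all arcs.* Write $h(t)$ for the level of $t$. Apply the following rules as long as possible.

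- **(D1)** If $t<t'$ are consecutive in the set, $h(t')>h(t)$ and $\mu_a[t,t')\le\delta\,(h(t')-h(t))$, delete $t$.
- **(D2)** If $t^-<t<t'$ are consecutive, have equal levels and $\mu_a[t^-,t')\le\delta$, delete $t$.

We output the resulting set as $T_a$ if $|\mu_a|\ge1$, and $T_a=\emptyset$ otherwise.

By induction, all levels present after the $d$-th light arc are positions of one-bits of $d$. In particular, they lie in $\{0,\dots,\Lambda-1\}$. Moreover, level $v$ is empty just before an insertion step at level $v$, because bit $v$ of $d-1$ is zero.

*Size.* Let $|\mu_a|\ge1$ and $M=|\mu_a|/\delta$. Read the levels in increasing order of time. Since (D1) does not apply, their total ascent is at most $M$. Their total descent is then at most $M+\Lambda-1$. So there are at most $2M+\Lambda$ maximal runs of equal level.

Since (D2) does not apply, a run of $w$ times spans $\lfloor(w-1)/2\rfloor$ disjoint intervals of mass greater than $\delta$. Summing over the runs gives

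$$|T_a|\le2(2M+\Lambda)+2M\le7M.$$

*Feasibility.* Consider a stream with window $[r,\ell]$ whose first arc is light. After the insertion step on that arc, place a token on the first time $z\ge r$ in the set. It exists because $\mu_a[r,\infty)\ge1$. Whenever the token's time is deleted, move the token to the next larger time.

Let $z$ denote the token's current time and $h$ its level. Let $e\le z$ be its time when it acquired that level. We claim that, on the current arc $a$,

1. $\nu_a(-\infty,e)\le(2h+1)\delta$,
2. $\nu_a(-\infty,z)\le(2h+2)\delta$,
3. the set has no time of level $h$ in $[e,z)$.

Initially $e=z$ and $\nu_a(-\infty,z)<\delta$, so the claim holds. Passing to the next arc can only decrease the two masses. Deleting other times is harmless. Three events remain.

- *An insertion step at level $v$.* Before the step, $h\ne v$. If $h>v$, nothing relevant changes. If $h<v$, the token acquires level $v$ with $e=z$, and $(2h+2)\delta\le(2v+1)\delta$.
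- *The token moves by (D1) to $t'$ of level $h'>h$.* Then $e=z=t'$, and
$$\nu_a(-\infty,t')\le(2h+2)\delta+(h'-h)\delta\le(2h'+1)\delta.$$
- *The token moves by (D2).* Property 3 gives $t^-<e$. Hence
$$\nu_a(-\infty,t')\le\nu_a(-\infty,e)+\mu_a[t^-,t')\le(2h+2)\delta,$$
and properties 1 and 3 are preserved.

This proves the claim. On the last arc, $\nu_a(-\infty,z)\le2\Lambda\delta<1$, so $z\le\ell$. The token's times after the deletion steps therefore carry the stream. □

### 4.4 The Rounding Algorithm

*Proof of the upper bound in Theorem 1.* Solve (1) by Lemma 1. Define $\mu_a(t)=4\max_kx^k_a(t)$, expressed in local time. Then $|\mu_a|\le4\sum_ty_a(t)$ and $|\mu_a|\le4|\mathcal K|$.

Apply Proposition 1 to each maximal descending path of heavy arcs. These paths are disjoint. If $b\ge1$, also apply Proposition 2. Treat the ascending arcs in the same way after reversing their direction and negating local time, which maps streams to streams. The union of all these timetables satisfies

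$$\sum_af_a|T_a|=O(\log(b+2))\cdot\mathrm{LP}. \tag{4}$$

Each path $p^k$ ascends and then descends. Split its descending part before the first light arc and its ascending part after the last light arc. This gives at most four nonempty pieces, each of a type covered by one of the timetables.

On the $s$-th piece, let $\nu_a$ be the distribution of $Q^k_a(\theta)$ for $\theta$ uniform in $(\frac{s-1}4,\frac s4]$. Then $\nu_a\le4x^k_a\le\mu_a$, so in local time these measures form a stream. Dispatch the commodity at times that carry this stream.

Let $a$ be the last arc of piece $s$ and $a'$ the first arc of piece $s+1$. In the original time scale,

$$t_a+\tau_a\le Q^k_a(s/4)+\tau_a\le Q^k_{a'}(s/4)\le t_{a'}.$$

The windows of the first and last streams respect the release time and the deadline. So the dispatch times are consistent.

Finally, the number of vehicles on arc $a$ is at most

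$$|T_a|+\sum_{k:\,a\in p^k}q^k/u_a\le|T_a|+\sum_ty_a(t).$$

The flow costs equal those in (1). Together with (4), this proves the bound. □

The proof extends to some networks with cycles.

**Corollary 1.** *Suppose every commodity has one designated simple path. Suppose also that the network is an edge-disjoint union of tree networks with Strahler number at most $b$, and that each path consists of at most $s$ subpaths lying in one tree each. Then $\mathrm{OPT}=O(s\log(b+2))\cdot\mathrm{LP}$.*

*Proof.* Construct timetables for each tree with $\mu_a=4s\max_kx^k_a$. Each path has at most $4s$ pieces. Assign them consecutive quantile ranges of length $1/(4s)$ and argue as above. □

A ring is a line plus one edge, which gives $s\le3$. A wheel adds a star, which gives $s\le5$. In a grid, the rows and columns give $s$ equal to one plus the largest number of turns on a path. In all three cases $b\le1$.

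## 5 Lower Bounds

The lower bound in Theorem 1 follows from $\Gamma(\mathcal G)\ge1$ and the next proposition.

**Proposition 3.** *Let $g\ge1$ be an integer. If $b\ge2\cdot3^{8g}$, then $\Gamma(\mathcal G)\ge g/9$. This holds even with descending paths only, zero flow costs and capacities that never bind.*

The timetable of an arc must serve all branches below it. We exploit this by describing the tree as the set of executions of a random process. The timetable can depend on earlier coin tosses but not on later ones.

### 5.1 The Instance

Let $N=8g$, and use local times throughout. The process maintains an interval $I=[\alpha,\beta)$ and a stack of times. Initially $I=[0,2^{3^N})$ and the stack is empty. We execute $\mathrm{Run}(N)$.

The call $\mathrm{Run}(0)$ emits one *stage* and changes nothing. For $n\ge1$, the call $\mathrm{Run}(n)$ proceeds as follows.

1. Execute $\mathrm{Run}(n-1)$. Let $[\alpha_1,\beta_1)$ be the resulting interval and $m$ its midpoint.
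2. Push $m$ and set $I=[\alpha_1,m)$.
3. Execute $\mathrm{Run}(n-1)$.
4. Execute $\mathrm{Run}(n-1)$ again.
5. Pop $m$ and toss a fair coin. On heads, *collect* $m$ by setting $I=[m,\beta_1)$. On tails, leave $I$ unchanged.

The following facts hold by induction. During a call, $I$ stays within the interval with which the call began. The value $\alpha$ never decreases. The stack has at most $N$ entries, which are distinct and at least $\beta$. There are fewer than $3^N$ pushes, so all midpoints are integers.

Give the top call weight one. The three subcalls of a call receive the fractions $\frac12,\frac14,\frac14$ of its weight, in order. The stages of any execution then have total weight one.

*Network and costs.* In the tree of all executions, represent each stage by one arc and each toss by two sibling arcs. This tree has out-degree at most two and height less than $2\cdot3^N\le b$. Hence $\mathcal G$ contains a subdivision of it that is directed away from the root.

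For each stage, choose one arc of its subdivided path. Set the fixed cost of that arc to the weight of the stage times the probability of reaching it. All other costs are zero. The cost of a solution is thus the expected weighted number of vehicles on the stages of an execution.

*Commodities.* Each stage starts a *probe* at the current time $\beta$. The probe *scores* whenever an entry is collected that was on the stack when the probe started.

For every probe and every heads branch on which it scores for the $g$-th time, we create a commodity. It travels from the beginning of the probe's stage to the end of that branch. Its release time is the probe's starting time, and its deadline is the entry just collected. All quantities are one and all capacities are $|\mathcal K|$.

**Lemma 2.** *This instance has $\mathrm{LP}\le9$.*

*Proof.* Split a commodity into $g$ equal parts, one for each entry on which its probe scores. A part travels at the time of its entry until that entry is collected. Afterwards it travels at the current time $\alpha$. These times are nondecreasing and lie between the release time and the deadline.

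On each stage it suffices to set $y=1$ at $\alpha$ and $y=1/g$ at every stack entry. The total is at most $1+N/g=9$. □

### 5.2 The Cost of Integer Solutions

Fix a feasible solution, and let $T_\sigma$ be its set of dispatch times on the chosen arc of stage $\sigma$. On each stage, including its first, a probe advances to the earliest time in $T_\sigma$ that is not before its current time. If there is none, its time becomes $\infty$.

A commodity is never earlier than its probe. Hence, when a probe scores for the $g$-th time, its time is at most the collected entry.

Call a probe *late* if its time exceeded the collected entry at each of its scores so far, and its time is now at least the current $\beta$. A late probe has fewer than $g$ scores.

For a call that begins with interval $I_0$, we define two random variables.

- $X$ is the largest number of scores of a probe that starts within the call and is late at its end.
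- $Z$ is the weighted average of $|T_\sigma\cap I_0|$ over the stages of the call.

**Lemma 3.** *At the end of every call $\mathrm{Run}(n)$, some probe started within it is late. Conditional on any history before the call, $\mathbb E[X+Z]\ge n/4$.*

*Proof.* For $n=0$, the new probe is late and $X+Z\ge0$.

Let $n\ge1$. For the $i$-th subcall, let $X_i$ and $Z_i$ be its variables, $P_i$ a probe attaining $X_i$, and $\beta_i$ the right end of its final interval. Then $\beta_1>m\ge\beta_2\ge\beta_3$. Let $D$ be the event that $P_2$ has time at least $\beta_1$ after step 4.

We first bound $X$. The probe $P_1$ does not score in steps 2–5 and has time at least $\beta_1$. It is therefore late at the end of the call. The probe $P_2$ does not score in step 4. This gives the following bounds.

- On tails, all three probes are late, so $X\ge\max(X_1,X_2,X_3)\ge(X_2+X_3)/2$.
- On heads, $X\ge X_1$. If $D$ occurs, then $P_2$ scores and remains late, so also $X\ge X_2+1$.

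Suppose $D$ occurs. If $X_1\le X_2$, the bound for heads improves to $X_1+1$. If $X_1\ge X_2+1$, the bound for tails improves to $(X_2+X_3+1)/2$. Averaging over the last toss, we obtain in all cases

$$\mathbb E[X\mid\text{steps 1–4}]\ge\tfrac12X_1+\tfrac14X_2+\tfrac14X_3+\tfrac14\mathbf 1_D. \tag{5}$$

If $D$ does not occur, then $P_2$ uses a time in $[\beta_2,\beta_1)$ on every stage of step 4. This interval lies in $I_0$ and is disjoint from the interval with which step 4 begins. Hence $Z$ counts these times and $Z_3$ does not. The initial intervals of all three subcalls lie in $I_0$, so

$$Z\ge\tfrac12Z_1+\tfrac14Z_2+\tfrac14Z_3+\tfrac14(1-\mathbf 1_D). \tag{6}$$

Add (5) and (6), take expectations and apply the induction hypothesis to the subcalls. This yields $\mathbb E[X+Z]\ge\frac{n-1}4+\frac14$. □

*Proof of Proposition 3.* For the top call, $X<g$, and the solution costs at least $\mathbb E[Z]$. By Lemma 3, $\mathbb E[Z]\ge N/4-g=g$. Lemma 2 now gives $\mathrm{OPT}/\mathrm{LP}\ge g/9$. □

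This completes the proof of Theorem 1.

No choice of discretization avoids this gap. The fractional solution of Lemma 2 is a mixture of consistent schedules. By Proposition 1 of Helber (2026), each of them maps to any arc-based relaxation. Summing $y$ over the arc intervals then gives a fractional solution of that relaxation with the same cost.

### 5.3 Commodity-Specific Processing Times

Helber (2026) models shunting by commodity-specific transit times $\tau_{ak}$. This requires little change to his algorithm, but it changes the worst-case strength of the model greatly.

**Proposition 4.** *With commodity-specific transit times, for every prime $P$ there is an instance on a directed path with $4P$ arcs and $P^2$ commodities for which $\mathrm{OPT}/\mathrm{LP}\ge\sqrt P/4$.*

*Proof.* Use unit fixed costs and quantities, zero flow costs and capacities $P^2$. For $k=(v,w)\in\{0,\dots,P-1\}^2$, let

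$$n^k_i=2Pi+((v+iw)\bmod P).$$

Commodity $k$ traverses the whole path. It has transit time $n^k_{i+1}-n^k_i>0$ on arc $i$, release time $n^k_1$ and deadline $n^k_{4P+1}+P-1$. Its consistent schedules are $t_i=n^k_i+e_i$ with $0\le e_1\le\dots\le e_{4P}\le P-1$.

Mixing the $P$ schedules with constant $e_i$ uniformly requires $y=1/P$ at fewer than $2P$ times per arc. Thus $\mathrm{LP}\le8P$.

Now let $T_i$ be the set of dispatch times on arc $i$ in an integer solution. Group the arcs into $2P$ disjoint pairs $(i,i+1)$. Each commodity has $e_i=e_{i+1}$ in at least $P$ pairs. For such a pair, the values $t_i$, $t_{i+1}$ and $e_i$ determine $n_i^k$ and $n^k_{i+1}$, and hence $k$. So the number of commodities with equality in this pair is at most

$$\min\{P^2,\ P|T_i||T_{i+1}|\}\le P^{3/2}\,\frac{|T_i|+|T_{i+1}|}2 .$$

Summing over the pairs gives $P^3\le P^{3/2}\,\mathrm{OPT}/2$. Hence $\mathrm{OPT}\ge2P^{3/2}$. □

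## 6 Small Discretizations on Trees

We use the arc-based relaxation in the form given by Helber et al. (2026). Let $H$ exceed all deadlines. A discretization assigns to each arc a set $\mathcal T_a\subseteq\{0,\dots,H-1\}$ of interval starting points with $0\in\mathcal T_a$. We measure its size by the number $\sum_a|\mathcal T_a|$ of arc intervals.

A *too-long path* (Shu et al. 2025) is a chain of consolidations that cannot be completed on time. It determines a walk $(a_1,\dots,a_m)$, an earliest start $r\ge0$ and a latest arrival $\ell$ with $r+\sum_i\tau_{a_i}>\ell$. It suffices to treat *minimal* too-long paths. Their proper prefixes are not too long, so $r+\sum_{i<m}\tau_{a_i}<H$.

The relaxed arrival times along such a path are

$$\pi_0=r,\qquad\pi_i=\max\{s\in\mathcal T_{a_i}:s\le\pi_{i-1}\}+\tau_{a_i}.$$

If $\pi_m>\ell$, no solution of the relaxation contains the path (Helber et al. 2026, Theorem 3.14). The *optimal refinement problem* asks for a smallest discretization that meets this criterion for each path in a given list.

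**Theorem 2.** *On a tree network with simple commodity paths, the optimal refinement problem for a given list of minimal too-long paths has a deterministic polynomial-time $O(\log(b+2))$-approximation.*

*Proof.* Any two consecutive arcs of a too-long path are consecutive on the path of one commodity. The walk therefore never reverses, and in a tree it is a simple path.

The criterion $\pi_m>\ell$ holds exactly if there are $s_i\in\mathcal T_{a_i}$ with

$$s_1\le r,\qquad s_{i+1}\le s_i+\tau_{a_i}\quad(i<m),\qquad s_m+\tau_{a_m}\ge\ell+1. \tag{7}$$

Indeed, the recursion for $\pi$ selects the pointwise largest sequence satisfying the first two conditions.

Put $t_i=-s_i$. Then (7) says that the $t_i$ are consistent for a commodity with release time $-r$, deadline $-\ell-1$ and transit times $-\tau_a$. Such times exist because the path is too long.

Create this commodity for every path in the list. Use unit quantities and fixed costs, zero flow costs and capacities equal to the number of commodities. The cost of a solution is then its number of distinct dispatches. The optimum is at most the minimum discretization size $S^*$.

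The algorithm of Section 4 allows negative transit times, so it finds sequences satisfying (7) with $O(\log(b+2))\,S^*$ distinct pairs $(a_i,s_i)$. All these values satisfy $s_i\le r+\sum_{j<i}\tau_{a_j}<H$. Replacing each negative $s_i$ by zero preserves (7). Adding zero to every arc adds at most $|\mathcal A|\le S^*$ points. □

## 7 Conclusions and Future Work

On trees, the worst-case strength of the time-indexed formulation is governed by how deeply the branchings are nested. Long routes, high degrees and fine time resolution together cost only a constant factor. Nested branchings cost a factor logarithmic in their depth, and this loss occurs on every tree. The same algorithm approximates both the design problem and the refinement problem.

Our lower bounds concern the linear program. They leave open whether another method achieves a constant factor on all trees. It also remains open how far the characterization extends to networks with routing choices or holding costs. The constants in our analysis are large, and we have not tested the algorithms computationally. A natural next step is to use their timetables as a restricted set of dispatch times in a primal heuristic.

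## References

Becchetti, L., A. Marchetti-Spaccamela, A. Vitaletti, P. Korteweg, M. Skutella, and L. Stougie (2009). "Latency-constrained aggregation in sensor networks". In: *ACM Transactions on Algorithms* 6.1.

Bentley, J. L. and J. B. Saxe (1980). "Decomposable searching problems I: Static-to-dynamic transformation". In: *Journal of Algorithms* 1.4.

Bienkowski, M., J. Byrka, M. Chrobak, N. Dobbs, T. Nowicki, M. Sviridenko, G. Świrszcz, and N. E. Young (2015). "Approximation algorithms for the joint replenishment problem with deadlines". In: *Journal of Scheduling* 18.6.

Boland, N., M. Hewitt, L. Marshall, and M. Savelsbergh (2017). "The Continuous-Time Service Network Design Problem". In: *Operations Research* 65.5.

Bosman, T. and N. Olver (2020). "Improved Approximation Algorithms for Inventory Problems". In: *IPCO 2020*. arXiv:1912.00101.

Chan, T. M., T. C. van Dijk, K. Fleszar, J. Spoerhase, and A. Wolff (2018). "Stabbing Rectangles by Line Segments: How Decomposition Reduces the Shallow-Cell Complexity". In: *ISAAC 2018*.

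Das, A., K. Fleszar, S. Kobourov, J. Spoerhase, S. Veeramoni, and A. Wolff (2018). "Approximating the Generalized Minimum Manhattan Network Problem". In: *Algorithmica* 80.

Eisenbrand, F., M. Gallato, O. Svensson, and M. Venzin (2021). "A QPTAS for stabbing rectangles". Preprint.

Esparza, J., M. Luttenberger, and M. Schlund (2014). "A Brief History of Strahler Numbers". In: *LATA 2014*.

Greenwald, M. and S. Khanna (2001). "Space-efficient online computation of quantile summaries". In: *SIGMOD 2001*.

Helber, A. (2026). "Arc-Based Dynamic Discretization Discovery for Continuous-Time Service Network Design". Preprint, RWTH Aachen University, version of November 17.

Helber, A., O. Bachtler, and T. Wüllner (2026). "Optimal Refinement in Dynamic Discretisation Discovery for Continuous-Time Service Network Design". arXiv:2609.39269.

Luo, F. (2022). "Coordinated Vehicle Platooning on Tree Networks: Efficient Time Discretization and Strengthened Formulation". arXiv:2205.11043.

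Marshall, L., N. Boland, M. Savelsbergh, and M. Hewitt (2021). "Interval-Based Dynamic Discretization Discovery for Solving the Continuous-Time Service Network Design Problem". In: *Transportation Science* 55.1.

Nagarajan, V. and C. Shi (2016). "Approximation algorithms for inventory problems with submodular or routing costs". In: *Mathematical Programming* 160.

Nonner, T. and A. Souza (2009). "Approximating the joint replenishment problem with deadlines". In: *Discrete Mathematics, Algorithms and Applications* 1.2.

Shu, S., Z. Xu, and R. Baldacci (2025). "New Dynamic Discretization Discovery Strategies for Continuous-Time Service Network Design". Preprint, Optimization Online.

Van Dyk, M. and J. Koenemann (2024). "Sparse dynamic discretization discovery via arc-dependent time discretizations". In: *Computers & Operations Research* 169, 106715.

Wüllner, T. and A. Helber (2026). "Finding Minimal Discretizations in Dynamic Discretization Discovery for Continuous-Time Service Network Design". Preprint, RWTH Aachen University.
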